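# The Price of Ignorance in Best-Arm Identification Is Exactly Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter measures $k$ designs one at a time and wants her posterior to single out the best one, or the best $m$, as quickly as possible. For one-parameter exponential families with a compactly supported prior, Russo showed that top-two Thompson sampling with a fair coin attains at least half of the optimal exponent of posterior convergence. He conjectured the same for a top-$m$ version of the rule. We prove the conjecture and remove the parametric model. The guarantee holds for arbitrary independent priors and arbitrary dominated observation models, whenever each design's posterior is consistent and the truth satisfies Schwartz's prior-mass condition. It holds even against a clairvoyant who sees every future observation before choosing what to measure.

We also show that no allocation rule can guarantee more. In a model with two designs and bounded i.i.d. observations, every adaptive rule loses a factor arbitrarily close to two against an experimenter who knows the true parameter. Thus the worst-case price of not knowing the truth is exactly two, and the untuned rule is minimax optimal. For an optimistic variant we prove a finite-sample bound with the same factor and an overhead logarithmic in $k$.

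## 1. Introduction

This paper asks how much is lost by having to learn which measurements are useful while taking them. There are $k$ designs of unknown quality, and each measurement gives a noisy signal about one of them. An experimenter who knew the truth could choose the measurements that would convince a Bayesian observer soonest. Since Chernoff (1959), the usual finding has been that an ignorant experimenter can do equally well to first order. That finding rests on regular models, in which the rate of evidence from each design can be calculated. Many applications call for other models:

- *Online experiments.* Revenue per visitor may be modeled by a mixture with an unknown number of components.
- *Simulation.* Successive outputs from one design may be autocorrelated.
- *Clinical trials.* Treatments may be ranked by a quantile, under a nonparametric prior.

Top-two Thompson sampling (TTTS), introduced by Russo (2020), can be run in all of these settings. It draws from the posterior until two draws disagree about the best design, and flips a coin to decide which of the two to measure. In one-parameter exponential families, Russo proved that a fair coin attains at least half the optimal exponent and that a tuned coin attains all of it. He left open the right conditions for such results, conjectured a top-$m$ analogue, and regarded the arbitrary choice of coin as a main gap in the theory. Our results address these three points.

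1. **A fair coin loses at most a factor of two.** With $(2+o(1))n$ measurements, TTTS makes the posterior error as small, to first order in the exponent, as the best $n$ measurements chosen in hindsight. This holds for every $m$ and needs no parametric structure (Theorem 1).
2. **No rule has a better guarantee.** The factor two is unavoidable, even against an experimenter who knows the parameter but not the noise (Theorem 2). Tuning does remove the loss when pairwise evidence has a limiting rate (Proposition 1).
3. **The factor two is attainable at finite sample sizes.** An optimistic top-two rule needs at most $2n$ measurements whenever a clairvoyant can reach a somewhat higher confidence with $n$ (Theorem 3).

### 1.1 Main Contributions

The main contribution is the pair of matching bounds in Theorems 1 and 2. The upper bound is proved without computing a rate function or a limiting allocation, and neither need exist. We show instead that strong posterior evidence about a pair of designs survives further sampling. This turns identification into an online covering problem, for which top-two sampling is the natural randomized algorithm.

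Like Russo's results, ours concern the posterior probability of error at a fixed true parameter. We do not bound expected stopping times or construct a uniformly valid frequentist stopping rule. The prior must be within a constant factor of a product measure, as Russo's priors are.

### 1.2 Related Literature

**Top-two algorithms.** Later analyses treat Gaussian models (Qin et al., 2017; Shang et al., 2020), and exponential families and bounded distributions with particular samplers (Jourdan et al., 2022). You et al. (2023) and Bandyopadhyay et al. (2024) remove the tuning parameter in parametric models. Jourdan and Degenne (2023) and Nguyen and Dam (2026) give finite-sample bounds for Gaussian and Bernoulli observations. All of these work with a model-specific rate function. Several provide frequentist stopping guarantees that our results do not imply.

**Selecting the best $m$.** Shi et al. (2023) study a contextual top-$m$ form of TTTS. Goldberger and Rudi (2026) attain half the optimal exponent in regular one-parameter models using a different rule, and record Russo's statement about his own rule as a conjecture.

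**Competitive analysis.** Sellke and Valiant (2026) prove that ordinary Thompson sampling makes at most twice as many mistakes as any policy, on average over an arbitrary independent prior. Their model is of similar generality, but their objective, benchmark and proof are different. Our potential argument is borrowed from covering algorithms (Koufogiannakis and Young, 2013) and from witness sets in computing with interval uncertainty (Kahan, 1991; Erlebach et al., 2008). In those problems a satisfied constraint stays satisfied by definition. Here the analogous property must be proved, and we use the likelihood-ratio method of Schwartz (1965) to do so.

**Unattainable oracles.** Oracle performance is known to be unattainable for the frequentist error probability at a fixed budget (Carpentier and Locatelli, 2016; Degenne, 2023). That obstruction comes from exponentially rare sample paths. The loss in Theorem 2 occurs with probability one.

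## 2. Problem Formulation

Design $i\in\{1,\dots,k\}$ has a parameter $\theta_i$ in a standard Borel space and a measurable real quality $\mu_i=\mu_i(\theta_i)$. Its $a$-th measurement reveals $Y_{i,a}$. Under $\theta_i$, the first $a$ terms of this stream have a jointly measurable density $p_{i,a}(\cdot\mid\theta_i)$. Streams are independent across designs given $\theta$, but need not be i.i.d. in time.

Fix $1\le m<k$. Rank the designs by quality, breaking ties by index, and let $S(\theta)$ be the top $m$. The true parameter $\theta^*$ is fixed, and $S^*=S(\theta^*)$. An *adaptive allocation rule* chooses each measurement using past observations and independent randomness.

**Prior and posterior distributions.**

**Assumption 1.** The prior is $\Pi(d\theta)=f(\theta)\prod_i\Pi_i(d\theta_i)$, where each $\Pi_i$ is a probability measure and $\kappa=\sup f/\inf f<\infty$.

Let $\Pi_{i,a}$ be the update of $\Pi_i$ on the first $a$ observations of design $i$. For a vector of counts $N$, let $\Pi_N$ be the update of $\Pi$ on the first $N_i$ observations of each design $i$. Bayes' rule gives
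$$
\kappa^{-1}\bigotimes_i\Pi_{i,N_i}\le\Pi_N\le\kappa\bigotimes_i\Pi_{i,N_i}.\tag{1}
$$

**Posterior error and the clairvoyant.** Write $|N|=\sum_iN_i$, and let $N(n)$ be a rule's counts after $n$ measurements. Define
$$
\mathcal E(N)=\Pi_N\big(S(\theta)\ne S^*\big),\qquad \mathcal E_n=\mathcal E(N(n)),\qquad \mathcal E_n^*=\min_{|N|\le n}\mathcal E(N).
$$
The last quantity is the error of a clairvoyant who knows $\theta^*$ and all the streams. Every rule has $\mathcal E_n\ge\mathcal E^*_n$ on every sample path. The corresponding exponents are
$$
\Gamma=\liminf_n-\tfrac1n\log\mathcal E_n,\qquad \Gamma^*=\liminf_n-\tfrac1n\log\mathcal E^*_n .
$$

**Consistency and prior mass.**

**Assumption 2.** The $m$-th and $(m+1)$-th largest true qualities differ. Almost surely, each $\Pi_{i,a}$ is well defined, and the law of $\mu_i$ under it converges weakly to the point mass at $\mu_i(\theta_i^*)$ as $a\to\infty$.

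The consistency requirement concerns one design at a time and involves no allocation rule. We measure how well the prior fits the truth by
$$
D_{i,a}=\int\frac{p_{i,a}(Y_{i,1},\dots,Y_{i,a}\mid\theta_i)}{p_{i,a}(Y_{i,1},\dots,Y_{i,a}\mid\theta^*_i)}\,\Pi_i(d\theta_i),\qquad
\rho_n=\max_i\max_{0\le a\le n}\log\frac1{D_{i,a}}\ \ge 0 .
$$

For i.i.d. observations in a Polish space, *Schwartz's condition* requires each $\Pi_i$ to give positive mass to $\{\theta_i:\mathrm{KL}(\theta_i^*\|\theta_i)<\epsilon\}$ for every $\epsilon>0$. It has two classical consequences (Schwartz, 1965; Ghosal and van der Vaart, 2017, Chapter 6):

- Almost surely $\liminf_a a^{-1}\log D_{i,a}\ge0$, so $\rho_n=o(n)$.
- Almost surely the posterior concentrates on every weak neighborhood of the true observation distribution.

The second gives the convergence in Assumption 2 for any quality that is weakly continuous at the truth, such as the mean of a bounded observation or a uniquely defined quantile.

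In parametric models $\rho_n$ is typically logarithmic. For $\mathcal N(\theta_i,1)$ observations and $\mathcal N(0,1)$ priors, a Gaussian integral gives $\rho_n\le\frac12\log(1+n)+\frac12\max_i(\theta_i^*)^2$.

## 3. Algorithms

### 3.1 Top-Two Thompson Sampling

The following rule is from Russo (2020, Section 8). At each step:

1. Draw $\theta$ from the posterior and set $S=S(\theta)$.
2. Draw $\theta'$ from the posterior conditioned on $S(\theta')\ne S$, and set $S'=S(\theta')$.
3. Measure a uniformly random design in the symmetric difference $S\triangle S'$.

If the conditioning event has probability zero, any design is measured. When $m=1$ we also allow a biased coin in step 3, which selects the design in $S$ with probability $\beta\in(0,1)$. Throughout, $b=1/2$ for the uniform choice and $b=\min\{\beta,1-\beta\}$ for the biased coin.

### 3.2 Optimistic Top-Two Sampling

This variant is used only in Theorem 3. It takes a target $\delta$ and assumes that each $\mu_i$ has an atomless prior. Let $L_i$ be the largest number, and $U_i$ the smallest, such that $\{\mu_i<L_i\}$ and $\{\mu_i>U_i\}$ each have current posterior probability $\sqrt\delta$. In each round:

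1. Let $\hat S$ consist of the $m$ designs with the largest upper bounds. Let $i$ minimize $L_i$ in $\hat S$, and let $j$ maximize $U_j$ outside $\hat S$.
2. If $L_i\le U_j$, measure both $i$ and $j$.
3. Otherwise, stop and return $\hat S$ if $\{S(\theta)\ne\hat S\}$ has posterior probability at most $\delta$. If it does not, measure both members of the pair in $\hat S\times\hat S^c$ most likely to be in the wrong order.

Step 2 is adapted from the LUCB algorithm of Kalyanakrishnan et al. (2012).

## 4. Main Theoretical Results

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For any $m$, top-two Thompson sampling has the following properties with probability one.*

1. *For every $\eta\in(0,b)$ and all sufficiently large $n$,*
$$
\mathcal E_n\le n^{16}e^{4\rho_n}\,\mathcal E^*_{\lfloor(b-\eta)n\rfloor}.\tag{2}
$$
2. *If $\rho_n=o(n)$, and in particular under Schwartz's condition, then $\Gamma\ge b\,\Gamma^*$. The same holds if both exponents are defined by upper limits.*
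3. *Outside a prior-null set of parameters $\theta^*$, inequality (2) holds without the factor $e^{4\rho_n}$.*

Russo's setting has a one-parameter exponential family, distinct qualities, and a prior density bounded above and away from zero on a bounded box. It satisfies both assumptions and Schwartz's condition, so part 2 proves his top-$m$ conjecture. Parts 1 and 3 remain informative when posterior convergence is stretched-exponential and every rule has exponent zero.

The constant $1/2$ cannot be improved by any algorithm.

**Theorem 2.** *For every $\eta>0$ there is a model with two designs, independent priors, bounded i.i.d. observations, and quality equal to the mean, together with a set $\Theta_0$ of prior probability at least $0.99$, such that:*

1. *Every $\theta^*\in\Theta_0$ satisfies Schwartz's condition and Assumption 2.*
2. *For almost every $\theta^*\in\Theta_0$, a deterministic schedule depending only on $\theta^*$ has $\Gamma\ge1-\eta$ almost surely.*
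3. *Every adaptive allocation rule has $\Gamma\le\frac12+\eta$ almost surely, for almost every $\theta^*\in\Theta_0$.*

### 4.1 When Tuning Removes the Loss

Let $m=1$ and $S^*=\{I^*\}$. Write $g_{ij}(a,c)$ for the probability under $\Pi_{i,a}\otimes\Pi_{j,c}$ that $j$ is ranked above $i$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and that almost surely, for every $j\ne I^*$,*
$$
\max_{a+c\le n}\big|\log g_{I^*j}(a,c)+C_j(a,c)\big|=o(n),
$$
*where $C_j:[0,\infty)^2\to[0,\infty)$ is continuous, nondecreasing and homogeneous of degree one. Then under TTTS with parameter $\beta$, almost surely*
$$
-\tfrac1n\log\mathcal E_n\to\Gamma_\beta:=\max_{\psi:\,\psi_{I^*}=\beta}\ \min_{j\ne I^*}C_j(\beta,\psi_j),
$$
*where $\psi$ ranges over probability vectors. Moreover $\Gamma^*=\sup_\beta\Gamma_\beta$.*

Consider two designs, one with known quality and one with a Gaussian prior and Gaussian noise. The ratio $\Gamma_\beta/\Gamma^*$ is $\beta$ if the uncertain design is best and $1-\beta$ otherwise. So the constant $b$ in Theorem 1 is sharp for every $\beta$, and the fair coin is the only minimax choice.

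### 4.2 Comparison with Fixed-Confidence Procedures

Call a procedure *$\delta$-correct* if, under every $\theta$, it returns a set other than $S(\theta)$ with probability at most $\delta$. A sample-size guarantee for any such procedure transfers to TTTS.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $\rho_n=o(n)$ almost surely. Suppose there are $\delta$-correct procedures whose sample sizes satisfy $\mathbf P_{\theta^*}(\tau_\delta\le T\log(1/\delta))\to1$ as $\delta\to0$. Then under top-two Thompson sampling, $\mathbf P_{\theta^*}(\mathcal E_n\le e^{-\gamma n})\to1$ for every $\gamma<b/T$.*

### 4.3 A Finite-Sample Guarantee

**Theorem 3.** *Suppose the priors are independent and each $\mu_i$ has an atomless prior. Fix $\theta^*$, $n\ge1$, $r\ge0$ and $\delta,\gamma\in(0,1)$, and put*
$$
R=4r+6\log\big(2k^2(n+1)^4/\gamma\big).
$$
*Assume $\delta\le e^{-R}$. With probability at least $1-\gamma$, the following implication holds: if $\rho_n\le r$ and $\mathcal E_n^*\le\delta e^{-R}$, then optimistic top-two sampling stops within $2n$ measurements and returns $S^*$.*

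Assumption 2 is not needed here. Because $\rho_n$ is a maximum over designs rather than a sum, the Gaussian example with bounded means has $R=O(\log(kn/\gamma))$.

## 5. Analysis

This section states the steps of the argument. Proofs are in the appendix.

### 5.1 Reduction to Pairs

Let $B_{ij}$ be the event that $j$ is ranked above $i$. The event $\{S(\theta)\ne S^*\}$ is the union of $B_{ij}$ over the $K=m(k-m)$ pairs with $i\in S^*$ and $j\notin S^*$. Write $g_{ij}(N)=g_{ij}(N_i,N_j)$, and let $g(N)$ be the maximum over these pairs. By (1),
$$
\kappa^{-1}g(N)\le\mathcal E(N)\le\kappa K\,g(N).\tag{3}
$$

### 5.2 Persistence of Evidence

More data can make a posterior less certain. The first lemma limits how much certainty can be lost, simultaneously over all sample counts. Put $\Lambda_n=n^7e^{2\rho_n}$.

**Lemma 1.** *Almost surely, for all large $n$, all $i\ne j$, all $a\le a'\le n$ and all $c\le c'\le n$,*
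$$
g_{ij}(a',c')\le\Lambda_n\,g_{ij}(a,c).
$$
*For prior-almost every $\theta^*$, this holds with $\Lambda_n=n^7$.*

### 5.3 Behavior of Top-Two Sampling

**Lemma 2.** *Under Assumptions 1 and 2, top-two Thompson sampling has $\mathcal E_n\to0$ almost surely.*

Once the error is small, the two draws usually differ by one exchange, involving a pair whose order is still comparatively uncertain. Put $C=1+\kappa^3K^2$.

**Lemma 3.** *Suppose the current counts are $N$, with $\mathcal E(N)>0$, and let $\lambda\ge0$. With probability at least*
$$
1-C\,\mathcal E(N)-\kappa K\lambda/\mathcal E(N)
$$
*over the two draws, $S=S^*$ and $S'=(S^*\setminus\{i\})\cup\{j\}$ for a pair with $g_{ij}(N)>\lambda$.*

### 5.4 The Covering Argument

Let $w$ be the clairvoyant's counts. If the algorithm has measured both members of a pair at least as often as the clairvoyant, Lemma 1 says that the pair is nearly as well resolved as it is under $w$. Until the algorithm has caught up, Lemma 3 says that such a pair is rarely examined.

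The examined pair therefore usually contains a design that is still below its count in $w$, and the coin selects it with probability at least $b$. This can happen at most $|w|$ times. So the algorithm catches up in about $|w|/b$ steps, without ever knowing $w$.

### 5.5 Why the Loss Is Unavoidable

In the model of Theorem 2 the posterior error stalls at a sequence of plateaus. The $l$-th plateau can be left by taking about $n_l$ measurements of a suitable design. Whether a design is suitable depends on the parity of a hidden string, about which nothing is learned until the whole string has been read.

Each design is unsuitable with probability $1/(l+1)$. Both are unsuitable only finitely often, so an informed experimenter pays about $n_l$. An ignorant experimenter's first choice is unsuitable infinitely often, and she then pays about $2n_l$.

## 6. Extensions and Open Problems

**Other questions.** Let $S(\theta)$ be any finite-valued answer. Suppose that for each answer $s$, the event $\{S(\theta)\ne s\}$ is the union of a finite list of events, each involving at most two designs. Replace step 3 of the algorithm by choosing uniformly an event in the list for $S$ that contains $\theta'$, and measuring one of its designs uniformly. Replace Assumption 2 by the existence of sets $G_i$, with $\Pi_{i,a}(G_i)\to1$ almost surely, on whose product the answer is $S^*$.

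Theorem 1 then holds with $b=1/2$, as shown at the end of Appendix A. This covers complete rankings and maximum-weight bases of matroids. If every event involves one design, as when classifying designs against a threshold, it holds with $b=1$.

**When is ignorance free?** Proposition 1 gives a condition under which tuning suffices, and Theorem 2 shows that some condition is needed. The model in Theorem 2 is artificial. We do not know whether a commonly used nonparametric prior has a price strictly above one.

**Dependence and stopping.** Priors with unbounded dependence ratios, including correlated Gaussian priors, are not covered. It also remains open to obtain bounds on expected stopping times at this level of generality.

# Appendix

Appendix A proves Theorem 1 and Corollary 1. Appendices B, C and D prove Theorem 2, Proposition 1 and Theorem 3. We use Lévy's extension of the Borel–Cantelli lemmas: almost surely, a sequence of adapted events occurs infinitely often if and only if its conditional probabilities have infinite sum (Williams, 1991, 12.15).

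## A. The Upper Bound

### A.1 Proof of Lemma 1

Let $\ell_{i,a}(\theta_i)$ be the likelihood ratio in the definition of $D_{i,a}$. For each $\theta_i$ it is a nonnegative supermartingale in $a$, and hence so is $D_{i,a}$. For a set $A$ of pairs $(\theta_i,\theta_j)$, define
$$
Z_{a,c}(A)=\int_A\ell_{i,a}\,\ell_{j,c}\;d\Pi_i\,d\Pi_j=D_{i,a}D_{j,c}\,(\Pi_{i,a}\otimes\Pi_{j,c})(A).
$$
Let $a\le a'$ and $c\le c'$. Condition on the first $a$ observations of $i$ and the first $c$ of $j$, and allow $A$ to depend measurably on them. By independence of the streams and Tonelli's theorem, the conditional mean of $Z_{a',c'}(A)$ is at most $Z_{a,c}(A)$. The inequalities of Markov and Ville give, for $z>0$,
$$
\mathbf P\big(Z_{a',c'}(A)>zZ_{a,c}(A)\big)\le1/z,\qquad \mathbf P\big(\sup_aD_{i,a}>z\big)\le1/z.\tag{4}
$$
Outside the first event, if $a',c'\le n$,
$$
(\Pi_{i,a'}\otimes\Pi_{j,c'})(A)\le z\,D_{i,a}D_{j,c}\,e^{2\rho_n}\,(\Pi_{i,a}\otimes\Pi_{j,c})(A).\tag{5}
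$$

Take $A=B_{ij}$ and $z=n^6$. There are at most $k^2(n+1)^4$ choices of designs and counts, so the failure probabilities are summable in $n$. Also $\sup_{i,a}D_{i,a}$ is almost surely finite, hence eventually below $\sqrt n$. The first claim follows from Borel–Cantelli.

For the second claim, generate each stream from its marginal law under $\Pi_i$, and put the marginal density in the denominator of $\ell_{i,a}$. The same proof applies, now with $D_{i,a}\equiv1$. Its conclusion is an event determined by the streams. By Fubini's theorem, this event has probability one under $\bigotimes_i\Pi_i$-almost every $\theta^*$, and therefore under $\Pi$-almost every $\theta^*$. ∎

### A.2 Proof of Lemma 2

Choose $x$ strictly between the $m$-th and $(m+1)$-th largest true qualities. Let $G_i=\{\mu_i>x\}$ for $i\in S^*$ and $G_i=\{\mu_i<x\}$ otherwise. Then $\Pi_{i,a}(G_i)\to1$. By (4), a set with posterior mass zero almost surely keeps mass zero, so $\Pi_{i,a}(G_i)>0$ for every $a$. Hence, for every $N$,
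$$
1-\mathcal E(N)\ge c_0:=\kappa^{-1}\prod_i\inf_a\Pi_{i,a}(G_i)>0 .
$$
Considering only the case $S=S^*$, we see that design $i$ is measured at step $n+1$ with probability at least
$$
(c_0b/m)\,\Pi_{N(n)}\big(i\in S(\theta)\triangle S^*\big).
$$

Let $\mathcal I$ be the set of designs measured finitely often. Lévy's lemma gives $\Pi_{N(n)}(i\in S(\theta)\triangle S^*)\to0$ for $i\in\mathcal I$. For $i\notin\mathcal I$, (1) gives $\Pi_{N(n)}(\theta_i\notin G_i)\to0$.

If $S(\theta)\ne S^*$, pick $i\in S^*\setminus S(\theta)$ and $j\in S(\theta)\setminus S^*$. If one of them is in $\mathcal I$, an event of the first kind occurs. Otherwise, since $\mu_j\ge\mu_i$, we have $\theta_i\notin G_i$ or $\theta_j\notin G_j$, which is an event of the second kind. So $\mathcal E_n\to0$. ∎

### A.3 Proof of Lemma 3

Write $\mathcal E=\mathcal E(N)$. The event $S\ne S^*$ has probability $\mathcal E$. Given $S=S^*$, the second draw has law $\Pi_N$ conditioned on an event of probability $\mathcal E$.

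If $|S'\triangle S^*|\ge4$, then $\theta'\in B_{ij}\cap B_{i'j'}$ for four distinct designs with $i,i'\in S^*$ and $j,j'\notin S^*$. These two events are independent under the product posterior. By (1) and (3), their intersection has $\Pi_N$-mass at most $\kappa(\kappa\mathcal E)^2$. Summing over at most $K^2$ choices and dividing by $\mathcal E$ gives $\kappa^3K^2\mathcal E$.

If $S'$ exchanges only $i$ for $j$, then $\theta'\in B_{ij}$. The events $B_{ij}$ with $g_{ij}(N)\le\lambda$ have total conditional probability at most $\kappa K\lambda/\mathcal E$. Adding the three bounds proves the lemma. ∎

### A.4 Proof of Theorem 1

Condition on the entire streams, chosen from the probability-one set on which Lemma 1 holds and $\mathcal E_n\to0$ almost surely. Only the algorithm's draws remain random, and the clairvoyant's choices are deterministic. Since $\mathcal E^*_n$ is nonincreasing, it suffices to treat a fixed rational $\eta$.

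For a large horizon $n$, let $w$ attain $\mathcal E^*_{\lfloor(b-\eta)n\rfloor}$, and set $\lambda=\Lambda_ng(w)$. Define
$$
\Phi_t=\sum_i\min\{N_i(t),w_i\}\le(b-\eta)n .
$$
Let $h_t$ be the conditional probability, given the first $t$ steps, that $\Phi_{t+1}=\Phi_t+1$.

Suppose $t<n$ and $g_{ij}(N(t))>\lambda$ for a pair with $i\in S^*$ and $j\notin S^*$. By Lemma 1, either $N_i(t)<w_i$ or $N_j(t)<w_j$. If this is the pair examined, the algorithm measures such a design with probability at least $b$. Lemma 3 therefore gives, whenever $\mathcal E_t>0$,
$$
h_t\ge b\,\big(1-C\mathcal E_t-\kappa K\lambda/\mathcal E_t\big).\tag{6}
$$

By Azuma's inequality, $\sum_{t<n}h_t\ge\Phi_n+\eta n/2$ has probability at most $e^{-\eta^2n/8}$. These bounds are summable. So almost surely, for all large $n$,
$$
\sum_{t<n}h_t<(b-\eta/2)n .
$$
If $\mathcal E_t>n\lambda$ for all $t<n$, then (6) and Lemma 2 would give
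$$
\sum_{t<n}h_t\ge b\Big(n-C\sum_{t<n}\mathcal E_t-\kappa K\Big)=bn-o(n).
$$
Hence, for all large $n$, some $t<n$ has $\mathcal E_t\le n\lambda$. Applying Lemma 1 between $N(t)$ and $N(n)$, and using (3),
$$
\mathcal E_n\le\kappa K\Lambda_n\,g(N(t))\le\kappa^2K\Lambda_n\mathcal E_t\le\kappa^3K\,n\Lambda_n^2\,\mathcal E(w).
$$
This proves (2) once $n\ge\kappa^3K$.

For part 2, take logarithms, divide by $n$, and let $\eta\downarrow0$. The claim for upper limits uses that $\lfloor(b-\eta)n\rfloor$ takes every large integer value. For part 3, use $\Lambda_n=n^7$ throughout. ∎

*The extension in Section 6.* Replace the events $B_{ij}$ by the $K$ events in the list for $S^*$. Inequality (3) and Lemma 1 are unchanged, the latter being applied to all the finitely many listed events.

In Lemma 2, each design involved in a listed event $B$ is measured with probability at least $c_0\Pi_{N(n)}(B)/(2K)$. So $\Pi_{N(n)}(B)\to0$ if one of its designs is measured finitely often. If none is, the same limit holds because $B$ is disjoint from the product of the sets $G_i$ of its designs.

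As in Lemma 3, with probability at least $1-\mathcal E-\kappa K\lambda/\mathcal E$ we have $S=S^*$ and the chosen event has product-posterior mass above $\lambda$. This gives (6), with $b=1$ when every event involves one design. The rest of the proof is identical.

### A.5 Proof of Corollary 1

Run the procedure with $\delta=e^{-n/T}$ on the same streams. Let $H$ be the event that it returns $S^*$ within $n$ measurements, and let $W$ be its final counts. Then $\mathbf P_{\theta^*}(H)\to1$.

Fix $i\in S^*$ and $j\notin S^*$. The event $H\cap\{W_i=a,W_j=c\}$ depends on these two streams only through their first $a$ and $c$ terms. Changing measure on these terms and summing over $(a,c)$ gives
$$
\mathbf E_{\theta^*}\big[\mathbf 1_H\,Z_{W_i,W_j}(B_{ij})\big]\le\int_{B_{ij}}\mathbf P_{(\theta_i,\theta_j,\theta^*_{-ij})}(H)\,d\Pi_i\,d\Pi_j\le\delta,
$$
because $S^*$ is a wrong answer on $B_{ij}$. By Markov's inequality and (3), with probability at least $\mathbf P_{\theta^*}(H)-K/n$,
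$$
\mathcal E_n^*\le\mathcal E(W)\le\kappa Kn\,e^{2\rho_n-n/T}.
$$
Combining this with (2) proves the claim. ∎

## B. The Lower Bound: Proof of Theorem 2

### B.1 The Model

For levels $l\ge1$, put
$$
q_l=2^l,\qquad n_1=100,\qquad n_{l+1}=n_l^5,\qquad p_l=\frac{q_l\log q_l}{n_l}.
$$
Note that $\sum_lp_l<1$.

The parameter of design $i$ consists of a type $T_i\in\{0,1,2,\dots\}$ and strings $F_{i,l}\in\{0,1\}^{q_l}$ for $l\ge1$. The two designs are independent under the prior. Type $l\ge1$ has probability $e^{-n_l/2}$, and type $0$ has the remaining probability $\pi_0$. Given the type, the strings are independent. The string $F_{i,l}$ has even parity with probability $1$ if $T_i=l$, and with probability $1/(l+1)$ otherwise. It is uniform given its parity.

A measurement of design $i$ produces a symbol $X$ and an independent coin $V$.

- With probability $p_l$, the symbol consists of the level $l$, a uniform location $x\in\{1,\dots,q_l\}$, and the bit $F_{i,l}(x)$. The bit is flipped with probability $n_l^{-2}$ if $T_i\ne l$, and is never flipped if $T_i=l$. With probability $1-\sum_lp_l$, the symbol is blank.
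- The coin is Bernoulli. For design 1, its mean is $\frac12+2\epsilon$ if $T_1=0$ and $\frac12-\epsilon$ otherwise. For design 2, its mean is $\frac12-2\epsilon$ if $T_2=0$ and $\frac12+\epsilon$ otherwise.

Choose $\epsilon\in(0,1/4)$ with $\log\frac{1+4\epsilon}{1-4\epsilon}\le\eta$. Give the countably many symbols distinct codes in $(0,1/2)$. The observation is $V$ plus or minus the code of $X$, with an independent fair sign. It is bounded, determines $(X,V)$, and has the same mean as $V$. Thus design 2 is best exactly when both types are nonzero.

Let $\Theta_0=\{T_1=T_2=0\}$, which has prior probability above $0.99$. Given a type-0 parameter, the type-0 parameters sharing its first $L$ strings have positive prior mass. Their divergence from it is at most $\sum_{l>L}2p_l\log n_l$, which tends to zero as $L\to\infty$. This is Schwartz's condition. Since observations are bounded, part 1 follows.

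From now on, draw $\theta^*$ from the prior conditioned on $\Theta_0$. By Fubini's theorem, it suffices to prove parts 2 and 3 almost surely under the resulting law.

### B.2 The Posterior

Let $\hat{\mathcal E}(N)$ be the posterior error computed from the symbols alone. The likelihood of the coins varies over parameters by a factor of at most $e^{\eta|N|}$. So $\mathcal E(N)$ and $\hat{\mathcal E}(N)$ agree within that factor. It is enough to prove the bounds $1$ and $1/2$ for the exponent of $\hat{\mathcal E}$.

Let $M_{i,l}(a)$ be the Bayes factor of type $l$ against type $0$ from the first $a$ symbols of design $i$. The posterior odds of a nonzero type are
$$
O_i(a)=\pi_0^{-1}\sum_{l\ge1}e^{-n_l/2}M_{i,l}(a).
$$
Both $M_{i,l}$ and $O_i$ are nonnegative supermartingales, so $O_i$ is almost surely bounded. Since $\hat{\mathcal E}=\prod_iO_i/(1+O_i)$, there is a random $c_1>0$ such that, for every $N$,
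$$
c_1O_1(N_1)O_2(N_2)\le\hat{\mathcal E}(N)\le O_1(N_1)O_2(N_2).\tag{7}
$$

Let $\sigma_{i,l}$ be the number of measurements of design $i$ needed to *complete* level $l$, meaning to see all its locations. Each location has probability $(\log q_l)/n_l$ per measurement. Fix $\zeta\in(0,1)$. After $\lceil(1+\zeta)n_l\rceil$ measurements, the expected number of unseen locations is at most $q_l^{-\zeta}$. After $\lfloor(1-\zeta)n_l\rfloor$ measurements, it is at least $q_l^\zeta/2$ for large $l$. The variance of this number is at most its mean, since the indicators are pairwise negatively correlated. The inequalities of Markov and Chebyshev, with Borel–Cantelli, give
$$
\sigma_{i,l}/n_l\to1\quad\text{almost surely}.\tag{8}
$$

By Borel–Cantelli, the following also hold almost surely for both designs and all large $l$. A bound on each failure probability is in brackets.

- (a) $\sup_aM_{i,l}(a)\le l^2$. [$l^{-2}$]
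- (b) No level-$l$ bit is flipped in the first $2n_l$ measurements. [$2/n_l$]
- (c) Both bit values appear at location 1 of level $l$ within $n_l^4$ measurements. From then on $M_{i,l}=0$. [$2q_l^{-n_l}$]
- (d) At least one of $F_{1,l}$ and $F_{2,l}$ is odd. [$(l+1)^{-2}$]

For each of the finitely many remaining levels, both bit values eventually appear at location 1, so $M_{i,l}$ eventually vanishes.

Finally, under (b), for $a\le2n_l$,
$$
M_{i,l}(a)=0\ \text{ if } a\ge\sigma_{i,l}\text{ and }F_{i,l}\text{ is odd},\qquad M_{i,l}(a)\ge1\ \text{ otherwise}.\tag{9}
$$
To see this, note that types $0$ and $l$ differ only in the law of the level-$l$ bits. A complete odd string is impossible under type $l$. In every other case, if $d$ locations have been seen, the observed bits have probability $2^{-d'}$ under type $l$, where $d'=\min\{d,q_l-1\}$. Under type $0$, the first bits seen at any $d'$ locations are jointly uniform, so the probability is at most $2^{-d'}$.

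### B.3 The Informed Experimenter

For $l\ge2$, put $s_l=4n_{l-1}^4=o(n_l)$. The schedule devotes the steps in $(s_l,2n_l]$ to one design whose level-$l$ string is odd, if there is one. At all other steps it alternates between the designs.

By time $s_l$, each design has at least $n_{l-1}^4$ measurements. For large $l$, (c) shows that types $1,\dots,l-1$ have then been excluded for both designs. By (a) and (7),
$$
\hat{\mathcal E}_t\le e^{-(1-o(1))n_l}\qquad\text{for } t\ge s_l .
$$
By (d), (8) and (9), type $l$ has been excluded for one design by time $(1+\zeta)n_l$. Hence
$$
\hat{\mathcal E}_t\le e^{-(1/2-o(1))n_{l+1}}\le e^{-t}\qquad\text{for }(1+\zeta)n_l\le t\le s_{l+1}.
$$
The exponent is therefore at least $1/(1+\zeta)$. Letting $\zeta\downarrow0$ proves part 2.

### B.4 An Arbitrary Adaptive Rule

Put $t_l=\lfloor2(1-\zeta)n_l\rfloor$. By (8), for large $l$, at most one design completes level $l$ by time $t_l$, and no higher level is completed. Let $J_l$ be that design, with $J_l=1$ if there is none. If $F_{J_l,l}$ is even, then (9) gives $M_{1,l},M_{2,l}\ge1$ at time $t_l$, and (7) gives
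$$
\hat{\mathcal E}_{t_l}\ge c_1e^{-n_l}.\tag{10}
$$

We show that this happens infinitely often. Let $\xi$ record:

- the rule's random seed;
- the coins, signs, levels, locations and flip indicators in both streams;
- every entry of every string, except the entry whose location is the last to appear in its stream.

Any $q_l-1$ entries of a level-$l$ string are independent of its parity. So, given $\xi$, the parities are independent, and each level-$l$ parity is even with probability $1/(l+1)$.

Condition on $\xi$, which determines all the $\sigma_{i,l}$. The parity of $F_{i,l}$ affects no observation of design $i$ before the $\sigma_{i,l}$-th. Consequently, for large $l$, the index $J_l$ is a function of the parities at levels below $l$. Given those parities, $F_{J_l,l}$ is even with probability $1/(l+1)$.

These probabilities have infinite sum, so Lévy's lemma shows that (10) holds infinitely often. The exponent is at most $1/(2(1-\zeta))$. Letting $\zeta\downarrow0$ proves part 3. ∎

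## C. Proof of Proposition 1

By (3), uniformly over $|N|\le n$,
$$
-\log\mathcal E(N)=\min_jC_j(N_{I^*},N_j)+o(n).
$$
Continuity and homogeneity give $\Gamma^*=\sup_\beta\Gamma_\beta$. Lemma 2 and the martingale strong law give $N_{I^*}(n)/n\to\beta$. So the upper limit of $-n^{-1}\log\mathcal E_n$ is at most $\Gamma_\beta$.

For the lower limit, assume $\Gamma_\beta>0$ and fix $0<\gamma'<\gamma<\Gamma_\beta$. Let $u_j=\min\{u\ge0:C_j(\beta,u)\ge\gamma\}$, and define $u_j'$ likewise from $\gamma'$. By continuity,
$$
d:=1-\beta-\sum_ju_j>0,\qquad \zeta:=\sum_j(u_j-u_j')\to0\ \text{ as }\gamma'\uparrow\gamma .
$$

Call a time $s\ge1$ *low* if $\min_jC_j(\beta,N_j(s)/s)\le\gamma'$. Apply Lemma 3 with $\lambda=\mathcal E_s/s$. At a low time, with conditional probability $1-o(1)$, the pair examined is $(I^*,j)$ with $C_j(\beta,N_j(s)/s)<\gamma$, so that $N_j(s)<u_js$. By the martingale strong law, there are only $o(n)$ exceptions up to time $n$.

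Let $t\le n$ be the last time that is not low, with $t=0$ if there is none. Then $N_j(t)\ge u_j't$ for all $j\ne I^*$. Between $t$ and $n$, these designs receive $(1-\beta)(n-t)+o(n)$ measurements. All but $o(n)$ of them go to a design $j$ whose count is below $u_jn$. Therefore
$$
(1-\beta)(n-t)\le\sum_j(u_jn-u_j't)+o(n),
$$
which gives $n-t\le\zeta n/d+o(n)$. Since each $C_j$ is nondecreasing,
$$
-\log\mathcal E_n\ge\gamma't-o(n)\ge\gamma'(1-\zeta/d)n-o(n).
$$
Let $\gamma'\uparrow\gamma$, and then $\gamma\uparrow\Gamma_\beta$. ∎

## D. Proof of Theorem 3

Put
$$
z=k^2(n+1)^4/\gamma,\qquad \Lambda=z^3e^{2r},\qquad u=\sqrt\delta,\qquad v=u/(2\Lambda).
$$
Since $e^R\ge4\Lambda^2$, we have $\Lambda u\le1/2$ and $\delta e^{-R}\le v^2$.

*Step 1: A good event.* Apply the first bound in (4), for all counts up to $n$, to two families of sets. The first consists of the $K$ events $B_{ij}$. The second consists, for each design $i$ and count $a$, of the maximal lower and upper half-lines in $\mu_i$ with $\Pi_{i,a}$-mass $u$ or $v$; for these take $c=c'=0$. Apply the second bound in (4) to each design. The total failure probability is at most
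$$
\big(K(n+1)^4+4k(n+1)^2+k\big)/z\le\gamma .
$$
Work on the complementary event, and suppose $\rho_n\le r$ and $\mathcal E_n^*\le v^2$. By (5), the posterior mass of each of these sets grows by a factor of at most $\Lambda$ as counts increase up to $n$.

*Step 2: A separating level.* Let $w$ attain $\mathcal E_n^*$, and call design $i$ *saturated* if its count is at least $w_i$. Under $\Pi_w$, the variables $\min_{i\in S^*}\mu_i$ and $\max_{j\notin S^*}\mu_j$ are independent and atomless. Choose $x$ so that the first is below $x$ with probability $v$. Since $\mathcal E(w)\le v^2$, the second is above $x$ with probability at most $v$. We claim that, at all counts up to $n$:

- if $i\in S^*$, then $U_i>x$, and also $L_i>x$ when $i$ is saturated;
- if $j\notin S^*$, then $L_j<x$, and also $U_j<x$ when $j$ is saturated.

Let $i\in S^*$ have count $a$. If $a\ge w_i$, Step 1 gives $\Pi_{i,a}(\mu_i<x)\le\Lambda v<u$, so $U_i\ge L_i>x$. If $a<w_i$ and $U_i\le x$, Step 1 gives $\Pi_{i,w_i}(\mu_i>x)\le\Lambda u\le1/2$. This contradicts $\Pi_{i,w_i}(\mu_i<x)\le v<1/2$. The second statement is symmetric.

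*Step 3: Every round that does not stop measures an unsaturated design.* Consider a round that begins with all counts at most $n$, and let $i,j$ be the designs from step 1 of the algorithm.

Suppose $L_i\le U_j$ and both designs are saturated. There are two cases.

- If $j\in S^*$, then $\hat S$ contains a design outside $S^*$, so $L_i<x$. Saturation forces $i\notin S^*$ and $U_i<x<U_j$. This contradicts the definition of $\hat S$.
- If $j\notin S^*$, then $U_j<x$, so every design outside $\hat S$ has upper bound below $x$. Then $\hat S=S^*$ and $L_i>x>U_j$, again a contradiction.

Suppose instead $L_i>U_j$. Then $\hat S=S^*$, since otherwise Step 2 would give $L_i<x<U_j$. If the algorithm does not stop, the pair it measures is in the wrong order with posterior probability above $\delta/K$. If both its members were saturated, Step 1 would bound this probability by $\Lambda v^2=\delta/(4\Lambda)<\delta/K$.

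Thus each round that does not stop increases $\sum_i\min\{N_i,w_i\}$, which is at most $n$. A round adds at most one to each count, so the argument applies to each of the first $n+1$ rounds. The algorithm therefore stops after at most $n$ rounds of two measurements each, and it returns $\hat S=S^*$. ∎
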